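# A Short Proof of a Corrected Envelope Theorem for Multi-Stage Linear Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

We give a short proof of the envelope formula of Terça and Wozabal for multi-stage linear stochastic optimization problems. Suppose that there are finitely many scenarios and that the data are differentiable in a scalar parameter. Among the parameters for which the problem is solvable, with countably many exceptions, all primal-dual solutions of the deterministic equivalent give the formula the same value, and this value is the derivative of the optimal value whenever that derivative exists. The further claim of their preprint, that the derivative exists almost everywhere, is false. We prove instead that the formula gives the *approximate* derivative at almost every such parameter, and that the derivative itself exists with countably many exceptions if the constraint matrices are real analytic. Apart from this last statement, the results extend to arbitrary distributions under moment conditions on the data and on the primal and dual solutions.

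*Key words:* envelope theorem, sensitivity analysis, parametric linear programming, approximate derivative

## 1. Introduction

The data of a planning problem usually depend on parameters such as prices, capacities, or efficiencies. An envelope theorem expresses the sensitivity of the optimal value to such a parameter through one primal and one dual solution, so that no second problem has to be solved.

Terça and Wozabal (2018) state a result of this type for multi-stage stochastic linear problems (MSLPs). Their argument combines a stratification of semi-algebraic sets, a classical envelope theorem for smooth solutions, and backward induction. Their main result, Theorem 3, concerns finitely many scenarios and data that are differentiable, invertible, and bi-continuous in a scalar parameter θ. It makes two assertions: the derivative of the optimal value $V$ exists for almost all θ, and it is given by formula (8) below. Their Theorem 4 asserts the same for every θ when the randomness is continuous. All references here are to the preprint. We have not examined the journal version, whose hypotheses may differ.

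These theorems cannot be proved as printed. In Section 4, we give a problem satisfying the hypotheses of their Theorem 3 whose value is discontinuous on a set of positive measure. We also give one satisfying the hypotheses of their Theorem 4 for which the formula is wrong at every θ.

We therefore prove the following, with multipliers taken from the dual of the whole problem and with θ restricted to the parameters for which that problem is solvable.

- For finitely many scenarios and differentiable data, the formula is correct wherever the derivative exists. No invertibility is needed, and the exceptional set is countable rather than merely null.
- Under the same hypotheses, the formula gives the approximate derivative almost everywhere. The derivative itself exists, with countably many exceptions, outside an explicit set that depends only on the constraint matrices. That set is countable if the matrices are real analytic.
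- For arbitrary distributions, the statements on the formula and on the approximate derivative hold under moment conditions on data and solutions. The derivative exists with countably many exceptions if solutions can be chosen with locally bounded norms.

Marginal values of linear programs go back to Mills (1956) and Williams (1963), and Freund (1985) studies changes of the matrix along a line. Luc and Dien (1997) show that, for smooth data, the points of non-differentiability are nowhere dense. For MSLPs with finitely many scenarios and continuously differentiable data, Guigues et al. (2019, Proposition 3.1) give directional derivatives when the primal and dual solution sets are bounded, and the gradient when they are singletons. Bolte et al. (2026) obtain the formula almost everywhere for nonconvex problems that are definable in an o-minimal structure, assuming a constraint qualification and locally bounded solutions.

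The closest earlier argument is the proof of Theorem 4 in Milgrom and Segal (2002), on saddle-point problems. They assume equidifferentiability and an integrable bound on the parameter derivative that is uniform over both choice sets. They show that the value is absolutely continuous, and hence differentiable almost everywhere. They then identify the derivative using a two-sided estimate and the fact that the graph of a selection of saddle points has only countably many isolated points. We borrow both of these devices.

Our contribution is to apply them to *two* selections at once. This shows directly that the formula rarely depends on the solution chosen, and differentiability then follows by passing to a subsequence. Absolute continuity, Lebesgue's differentiation theorem, and the uniform bound all drop out. In the finite case, measure theory is needed only for the statement on approximate derivatives.

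Section 2 contains the argument for linear programs. Section 3 applies it to MSLPs, Section 4 shows why the corrections are necessary, and Section 5 concludes.

## 2. Envelope Theorems

Let $\Theta\subseteq\mathbb R$ be open and let $A:\Theta\to\mathbb R^{m\times n}$, $b:\Theta\to\mathbb R^m$, and $c:\Theta\to\mathbb R^n$ be differentiable. We consider

$$V(\theta)=\sup\{\langle c(\theta),x\rangle : A(\theta)x\le b(\theta)\}, \tag{1}$$

where sign constraints, if any, are rows of $A$. The Lagrangian is

$$L(x,\lambda,\theta)=\langle c(\theta),x\rangle+\langle\lambda,\,b(\theta)-A(\theta)x\rangle, \tag{2}$$

and $\dot L$ denotes its partial derivative in θ. We call $z=(x,\lambda)$ with $\lambda\ge0$ an *optimal pair* at θ if

$$L(y,\lambda,\theta)\le L(x,\mu,\theta)\qquad\text{for all } y \text{ and all } \mu\ge0. \tag{3}$$

Since $V(\theta)=\sup_y\inf_{\mu\ge0}L(y,\mu,\theta)$, condition (3) gives $V(\theta)\le\sup_yL(y,\lambda,\theta)\le\inf_{\mu\ge0}L(x,\mu,\theta)\le V(\theta)$. Hence

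$$L(y,\lambda,\theta)\le V(\theta)\le L(x,\mu,\theta)\qquad\text{for all } y \text{ and all } \mu\ge0. \tag{4}$$

By linear programming duality, an optimal pair is the same as a primal optimal solution together with a dual optimal solution, and one exists whenever (1) is solvable.

Let $S(\theta)$ be the set of optimal pairs at θ. For $k\in\mathbb N$, define

$$\Theta_k=\{\theta\in\Theta: S(\theta)\text{ contains a pair of norm at most }k\},\qquad \Theta_*=\bigcup_k\Theta_k .$$

For distinct $\tau,\theta\in\Theta_*$, put $Q(\tau,\theta)=(V(\tau)-V(\theta))/(\tau-\theta)$. The derivative $V'(\theta)$ is the limit of $Q(\tau,\theta)$ as $\tau\to\theta$ within $\Theta_*$. At interior points of $\Theta_*$ this is the usual derivative. The *approximate derivative* is the limit along a measurable set that has Lebesgue density one at θ.

We will use that a subset of a separable metric space has only countably many isolated points. Indeed, each such point is the only point of the subset in some member of a countable base.

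**LEMMA 1.** *Let $\theta_j\to\theta$ in $\Theta$ with $\theta_j\ne\theta$, and let $z_j\in S(\theta_j)$ converge to $z$. Then $z\in S(\theta)$ and $Q(\theta_j,\theta)\to\dot L(z,\theta)$.*

*Proof.* Write $z_j=(x_j,\lambda_j)$ and $z=(x,\lambda)$. Passing to the limit in $L(y,\lambda_j,\theta_j)\le L(x_j,\mu,\theta_j)$ for fixed $y$ and $\mu\ge0$ shows that $z\in S(\theta)$. Applying (4) at both $\theta_j$ and θ yields

$$L(x,\lambda_j,\theta_j)-L(x,\lambda_j,\theta)\;\le\; V(\theta_j)-V(\theta)\;\le\; L(x_j,\lambda,\theta_j)-L(x_j,\lambda,\theta). \tag{5}$$

Divide by $\theta_j-\theta$, and write $\Delta_jf=(f(\theta_j)-f(\theta))/(\theta_j-\theta)$. Whatever the sign of the divisor, $Q(\theta_j,\theta)$ lies between

$$\langle\Delta_jc,x\rangle+\langle\lambda_j,\Delta_jb-(\Delta_jA)x\rangle\quad\text{and}\quad\langle\Delta_jc,x_j\rangle+\langle\lambda,\Delta_jb-(\Delta_jA)x_j\rangle .$$

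Both expressions converge to $\dot L(z,\theta)$. □

Let $C$ be the set of θ for which $\dot L(\cdot,\theta)$ takes more than one value on $S(\theta)$. For $\theta\in\Theta_*\setminus C$, denote its only value by $D(\theta)$.

**THEOREM 1.** *For problem (1) with differentiable data, the following hold.*

1. *The set $C$ is countable.*
2. *If $\theta\in\Theta_*\setminus C$ and $\theta_j\to\theta$ with $\theta_j\in\Theta_k\setminus\{\theta\}$ for a fixed $k$, then $Q(\theta_j,\theta)\to D(\theta)$.*

*Proof.* For each $\theta\in C$, choose $z_\theta,w_\theta\in S(\theta)$ with $\dot L(z_\theta,\theta)\ne\dot L(w_\theta,\theta)$. Suppose that one of the triples $(\theta,z_\theta,w_\theta)$ were the limit of others, with parameters $\theta_j\neq\theta$. By Lemma 1, $Q(\theta_j,\theta)$ would converge to both of these numbers, which is impossible. Thus all the triples are isolated, and $C$ is countable.

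For part 2, choose $z_j\in S(\theta_j)$ of norm at most $k$. Every subsequence has a further subsequence along which $z_j$ converges. Along it, $Q(\theta_j,\theta)\to D(\theta)$ by Lemma 1. Hence the whole sequence converges to $D(\theta)$. □

The envelope theorem is now a matter of choosing the sequence $\theta_j$.

**COROLLARY 1.**

1. *For all but countably many $\theta\in\Theta_*$, if $V'(\theta)$ exists, then $V'(\theta)=D(\theta)$.*
2. *For almost all $\theta\in\Theta_*$, the approximate derivative of $V$ exists and equals $D(\theta)$.*
3. *Let $\theta\in\Theta_*\setminus C$ be a non-isolated point of $\Theta_*$. If $U\cap\Theta_*\subseteq\Theta_k$ for some $k$ and some neighborhood $U$ of θ, then $V'(\theta)$ exists and equals $D(\theta)$.*

*Proof.* For part 1, discard $C$ and the isolated points of each $\Theta_k$. Every remaining $\theta\in\Theta_*$ is the limit of a sequence as in Theorem 1.

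For part 2, note that $\Theta_k$ is closed in Θ, by Lemma 1 and the compactness of balls. By Lebesgue's density theorem, $\Theta_k$ has density one at almost all of its points. At every such point outside $C$, Theorem 1 gives the limit $D(\theta)$ along $\Theta_k$.

Part 3 is a special case of Theorem 1. □

Only the matrix can cause the bound in part 3 to fail. Let $N$ be the set of θ at which some minor of $A$ vanishes without vanishing on a whole neighborhood of θ.

**COROLLARY 2.** *For all but countably many $\theta\in\Theta_*\setminus N$, the derivative $V'(\theta)$ exists and equals $D(\theta)$. If $A$ is real analytic, then $N$ is countable.*

*Proof.* A solvable linear program has a basic optimal pair. That is, there is a nonsingular, possibly empty, square submatrix $A_{IJ}$ such that

$$x_J=A_{IJ}^{-1}b_I,\qquad \lambda_I=(A_{IJ}^{\top})^{-1}c_J,$$

with all other entries zero, is an optimal pair. To obtain it, let $J$ index a maximal independent set of columns. The consistent system $A^\top\lambda=c$ is equivalent to its equations indexed by $J$. Now take an optimal basis $I$ of the dual, which is in standard form with full row rank (Bertsimas and Tsitsiklis 1997, Chapter 3).

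If $\theta\notin N$, each of the finitely many square submatrices is either singular throughout a neighborhood of θ or has a bounded inverse near θ. Basic optimal pairs are therefore bounded near θ. Part 3 of Corollary 1 applies unless θ lies in $C$ or is isolated in $\Theta_*$.

Finally, a zero of a real analytic function is isolated unless the function vanishes near it. □

## 3. Envelope Theorems for Multi-Stage Stochastic Programming

Let $\xi=(\xi_1,\dots,\xi_T)$ be a process of random vectors whose law does not depend on θ. The data $c_t,h_t,W_t,T_t$ of stage $t$ are functions of θ and $\xi_t$, measurable in $\xi_t$. Given $x_0$, the MSLP is

$$V(\theta)=\sup\Big\{\mathbb E\Big[\sum_{t=1}^T\langle c_t,x_t\rangle\Big] : W_tx_t+T_tx_{t-1}\le h_t\ \text{ a.s.},\ t=1,\dots,T\Big\}. \tag{6}$$

Decisions $x_t$ and multipliers $\lambda_t\ge0$ are measurable with respect to $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The Lagrangian is

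$$L(x,\lambda,\theta)=\mathbb E\Big[\sum_{t=1}^T\langle c_t,x_t\rangle+\langle\lambda_t,\,h_t-T_tx_{t-1}-W_tx_t\rangle\Big], \tag{7}$$

and optimal pairs are defined by (3). With primes denoting derivatives in θ, the formula of Terça and Wozabal is

$$\dot L(x,\lambda,\theta)=\mathbb E\Big[\sum_{t=1}^T\langle c_t',x_t\rangle+\langle\lambda_t,\,h_t'-T_t'x_{t-1}-W_t'x_t\rangle\Big]. \tag{8}$$

### 3.1. Finitely Many Scenarios

If ξ has finite support, (6) is a single linear program, its deterministic equivalent. Let $N$ be the set defined above for its constraint matrix, whose nonzero blocks are realizations of $W_t$ and $T_t$.

**THEOREM 2.** *Let ξ have finite support, let the data be differentiable in θ, and let $\Theta_*$ be the set of θ for which (6) has a solution. For all $\theta\in\Theta_*$ outside a countable set, (8) has the same value $D(\theta)$ for every optimal pair, and*

1. *$V'(\theta)=D(\theta)$ whenever $V'(\theta)$ exists;*
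2. *$V'(\theta)$ exists if $\theta\notin N$.*

*The set $N$ is countable if all $W_t$ and $T_t$ are real analytic in θ. In every case, $D(\theta)$ is the approximate derivative of $V$ at almost all $\theta\in\Theta_*$.*

*Proof.* Introduce one vector of variables and one block of constraints for each node of the scenario tree, and move $T_1x_0$ to the right-hand side. This writes (6) in the form (1). If the multiplier of each node is written as the probability of the node times $\lambda_t$, then (2) becomes (7). The claims follow from Theorem 1 and Corollaries 1 and 2. □

### 3.2. General Distributions

Beyond finite support, integrability has to be assumed, as Section 4.3 shows. Fix $p,q\in(1,\infty)$ and $s\in(1,\infty]$ with $1/p+1/q+1/s=1$, for example $p=q=2$ and $s=\infty$. Let $p^*$ and $q^*$ be the conjugate exponents of $p$ and $q$. We take decisions in $L^p$ and multipliers in $L^q$, and define $V$, $S(\theta)$, $\Theta_k$, $\Theta_*$, and $C$ with these spaces and norms.

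**(M)** The data are differentiable in θ for every realization. Each θ has a neighborhood on which

$$|c_t|+|c_t'|,\qquad |h_t|+|h_t'|,\qquad |W_t|+|W_t'|+|T_t|+|T_t'|$$

are bounded by fixed random variables in $L^{p^*}$, $L^{q^*}$, and $L^s$, respectively.

**THEOREM 3.** *Let ξ have any distribution, let (M) hold, and let $\Theta_*$ be the set of θ for which (6) has an optimal pair in $L^p\times L^q$.*

1. *For all but countably many $\theta\in\Theta_*$, (8) has the same value $D(\theta)$ for every optimal pair, and $V'(\theta)=D(\theta)$ whenever $V'(\theta)$ exists.*
2. *$D(\theta)$ is the approximate derivative of $V$ at almost all $\theta\in\Theta_*$.*
3. *Suppose that optimal pairs exist and can be chosen with bounded norms on an open set $U$. Then $V'(\theta)$ exists and equals $D(\theta)$ for all $\theta\in U\setminus C$. The set $C$ is countable and contains no θ at which the optimal pair is unique.*

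*Proof.* We show that Theorem 1 and Corollary 1 hold for (6). If a policy violates a constraint with positive probability, large multiples of the indicator of that event drive $L$ to $-\infty$. Hence $V=\sup_y\inf_{\mu\ge0}L$, and (4) holds as before. Finite dimension was used in three places, and in each we now use weak convergence.

First, the space of pairs has to be separable in norm. It is, because each $\mathcal F_t$ is countably generated. The norm-convergent sequences in the proof that $C$ is countable also converge weakly.

Second, bounded sequences need convergent subsequences whose limits remain in the same ball and satisfy $\lambda\ge0$. This holds for weak convergence, since the spaces are reflexive and closed convex sets are weakly closed.

Third, Lemma 1 has to hold when $z_j\to z$ only weakly. In each of the four limits in its proof, one of the two arguments $x,\lambda$ of $L$ is fixed. For fixed $y$ and μ, with $y_0=x_0$, we have

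$$L(y,\lambda,\theta)=\alpha(\theta)+\mathbb E\sum_t\langle\lambda_t,u_t(\theta)\rangle,\qquad L(x,\mu,\theta)=\beta(\theta)+\mathbb E\sum_t\langle v_t(\theta),x_t\rangle,$$

where

$$u_t=h_t-T_ty_{t-1}-W_ty_t,\qquad v_t=c_t-W_t^\top\mu_t-T_{t+1}^\top\mu_{t+1},$$

$$\alpha=\mathbb E\sum_t\langle c_t,y_t\rangle,\qquad \beta=\mathbb E\Big[\sum_t\langle\mu_t,h_t\rangle-\langle\mu_1,T_1x_0\rangle\Big],$$

and the last term of $v_t$ is omitted for $t=T$.

Note that $1/q^*=1/s+1/p$ and $1/p^*=1/s+1/q$. By (M), Hölder's inequality, the mean value theorem, and dominated convergence, $u_t$ and $v_t$ are differentiable in θ as maps into $L^{q^*}$ and $L^{p^*}$. For the same reasons, α and β are differentiable. All these derivatives can be computed realization by realization, so $\dot L$ is given by (8).

Each of the four limits therefore consists of a convergent real sequence plus the pairing of a norm-convergent sequence with a weakly convergent one. Such a pairing converges to the pairing of the limits, as required. □

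## 4. Examples

We read "invertible" and "diffeomorphism" in Terça and Wozabal (2018) as referring to the range of the data map. For their Theorem 3 no other reading is possible, since an interval is not homeomorphic to a Euclidean space of higher dimension.

### 4.1. Non-Differentiability on a Set of Positive Measure

Let $\Theta=(0,1)$ and let $K\subset\Theta$ be compact, nowhere dense, and of positive measure. Let $g\ge0$ be a $C^\infty$ function that vanishes exactly on $K$, for example a sum of sufficiently small bumps on the complementary intervals. Consider

$$V(\theta)=\max\{\theta x : -x\le0,\ \ \theta x\le\theta,\ \ g(\theta)x\le0\}.$$

Each of $A$, $b$, and $c$ is smooth and has θ as a coordinate, so each is invertible and bi-continuous. The feasible set is $[0,1]$ for $\theta\in K$ and $\{0\}$ otherwise. Hence $V(\theta)=\theta\,\mathbf 1_K(\theta)$, which is discontinuous at every point of $K$.

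This refutes Theorem 2 of the preprint, which claims finitely many points of non-differentiability. With one stage and one scenario, it also refutes the existence claim in its Theorem 3. The gap is the step in the proof of Theorem 2 that treats an intersection of two connected sets as connected.

Here $N=K$, so the set $N$ cannot be dropped from our Theorem 2. On $K$ we have $x=1$ and $g'=0$, so the formula returns 1. This is the approximate derivative at every density point of $K$.

### 4.2. The Newsvendor Problem

For $\theta>0$, consider the two-stage problem

$$V(\theta)=\max\{-x_1+2\,\mathbb E[x_2] : x_1\le2\theta,\ \ x_2\le x_1,\ \ x_2\le\theta+\xi\},$$

in which $x_1$ is chosen before ξ is observed.

If $\xi\equiv0$, then $x_1=x_2=\theta$ and $V(\theta)=\theta$, and the first constraint is slack. The second-stage problem, solved on its own at $x_1=\theta$, has the dual solutions $(2-\nu,\nu)$ for all $\nu\in[0,2]$. For these, (8) returns ν. Only $\nu=1$ belongs to an optimal pair of the whole problem, and both basic dual solutions of the stage problem give a wrong derivative for every θ. The multipliers in (8) therefore cannot be chosen freely stage by stage.

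If ξ is standard normal, the optimal pair is unique and locally bounded in $L^2\times L^2$. It has $x_1=\theta$ and multipliers $0$, $2\cdot\mathbf 1_{\{\xi>0\}}$, and $2\cdot\mathbf 1_{\{\xi<0\}}$. Part 3 of Theorem 3 then gives $V'(\theta)=2\,\mathbb P(\xi<0)=1$ for every $\theta>0$.

### 4.3. Continuous Randomness

Let ξ be uniform on $(0,1)$ and observed before the decision is taken. For $\theta\in(0,1)$, consider

$$V(\theta)=\max\{\mathbb E[x] : x\le1,\ \ (\xi-\theta)x\le0\}.$$

The data are affine and injective in ξ, so the hypotheses of Theorem 4 of the preprint hold. The solution is $x=\mathbf 1_{\{\xi\le\theta\}}$, so $V(\theta)=\theta$. For $\xi\ne\theta$ the scenario multipliers are unique, and that of the second constraint is $\lambda=\mathbf 1_{\{\xi>\theta\}}/(\xi-\theta)$. Formula (8) returns $\mathbb E[\lambda x]=0$ for every θ, although $V'(\theta)=1$. Our Theorem 3 does not apply, because λ is not integrable.

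Even with bounded optimal pairs, a density does not remove all kinks. For $\theta\in\mathbb R$,

$$\max\{\mathbb E[x\sin\theta+y] : 0\le x\le1,\ \ y\le\xi\}=\max(\sin\theta,0)+\tfrac12 ,$$

which is not differentiable at any multiple of π. The same value results for $\xi\equiv\frac12$. Hence "countable" cannot be replaced by "finite" in Theorem 2 or Theorem 3.

## 5. Conclusion

The envelope formula for MSLPs follows from the estimate (5) and the countability of isolated points. With finitely many scenarios and differentiable data, it is correct wherever the derivative exists, apart from countably many parameters. Existence of the derivative is a separate question. It can fail on a set of positive measure, but it holds with countably many exceptions when optimal pairs can be chosen locally bounded.

For general distributions we have assumed that optimal pairs with suitable moments exist. It would be useful to derive this, together with local bounds, from conditions on the recourse structure. Section 4.2 also raises the question of how sampling algorithms can cheaply produce multipliers that are consistent across stages in degenerate problems.
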